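# A Short Proof of the Capacitated Weighted Clique Cover Bound for the Knapsack Problem with Conflict Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the upper bound of Bettinelli, Cacchiani and Malaguti for the Knapsack Problem with Conflict Graph with positive profits and weights. The bound is the total weight of a family of cliques whose loads add up to the knapsack capacity. It applies when the load-over-weight ratio of each clique is at most the weight-over-profit ratio of each of its items, and of each item that the family does not fully cover. We prove its validity by one chain of three inequalities, with no auxiliary lemma and no modification of the family. The same chain bounds the LP-relaxation defined by the capacity constraint and these cliques.

**Keywords:** Knapsack Problem, Conflict Graph, Weighted Clique Cover, Upper Bound, Lagrangian Relaxation.

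## 1 Introduction

The *Knapsack Problem with Conflict Graph* (KPCG) asks for the most profitable way to fill a knapsack when certain pairs of items exclude each other.

Formally, an instance consists of a capacity $c>0$ and a graph $\mathcal G=(\mathcal V,\mathcal E)$ whose vertices are the items. Item $j$ has profit $p_j>0$ and weight $w_j>0$, and $p(S)$ and $w(S)$ denote the total profit and weight of a set $S\subseteq\mathcal V$. A set of items is a *clique* if all its pairs are adjacent, and *stable* if none is. Thus a clique and a stable set share at most one item. A set $S$ is *feasible* if it is stable and $w(S)\le c$. The KPCG is to maximize $p(S)$ over the feasible sets.

In this paper we give a short proof of the theorem behind the bounding procedure of Bettinelli et al. [1, Theorem 1], under its original hypotheses. The idea is to price the capacity by means of the largest load-over-weight ratio of a clique. At this price only fully covered items remain profitable, and the cliques containing them pay for what is left of their profits.

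Section 1.1 discusses earlier work, and Section 1.2 recalls a Mixed Integer Programming (MIP) model. Section 2.1 states and proves the theorem, using only the definitions above. Section 2.2 compares the bound with the LP-relaxation of the model.

### 1.1 Literature review

The KPCG goes back to Yamada et al. [6], who bound its optimum by a Lagrangian relaxation of the conflict constraints. Yamasaki et al. [7] compute upper bounds from cliques of the conflict graph. For the problem without a capacity constraint, Held et al. [5] use weighted clique covers.

Bettinelli et al. [1] extend these covers to the KPCG by attaching loads to the cliques. Their proof of validity has four stages:

1. It reduces to the case in which no item is overcovered, a step asserted there without proof.
2. It splits both an optimal solution and the family of cliques into two parts.
3. It proves a lemma comparing the loads of corresponding parts.
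4. It compares their profits, with a separate argument for each pair of parts.

This is the only earlier proof of the theorem that we know. Our description and numbering follow the technical report, as the text of the journal version was not available to us. The proof below needs neither the reduction, nor the partition of the cliques, nor the lemma, because it handles loads and profits in a single estimate.

The tools we use are classical. Pricing a resource constraint is the Lagrangian method (see Everett [4]), and our multiplier plays the role of the critical ratio in the knapsack bound of Dantzig [3]. The counting step is the one that justifies the weighted clique cover bound (see [5]). The closest use of duality for the KPCG is by Coniglio et al. [2], who bound the Multiple-Choice Knapsack relaxation arising from a partition of the items into cliques. Our contribution is the observation that the weights and loads of [1], whose cliques may overlap, already determine suitable multipliers.

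### 1.2 MIP model

Given a family $\mathcal C$ of cliques such that every edge lies in one of them, the KPCG has the following standard formulation (see [1]). We need it only in Section 2.2.

$$\text{Maximize}\quad \sum_{j\in\mathcal V}p_jx_j \tag{1a}$$

$$\text{s.t.}\quad \sum_{j\in\mathcal V}w_jx_j\le c \tag{1b}$$

$$\sum_{j\in C}x_j\le 1\qquad C\in\mathcal C \tag{1c}$$

$$x_j\in\{0,1\}\qquad j\in\mathcal V. \tag{1d}$$

Its LP-relaxation replaces (1d) by $0\le x_j\le 1$.

## 2 Upper bound

### 2.1 Capacitated weighted clique cover bound

A *partial weighted clique cover* is a family of nonempty cliques $K_1,\dots,K_R$ of $\mathcal G$ with positive weights $\Pi_1,\dots,\Pi_R$. Item $j$ is *fully covered* if

$$\sum_{r:\,j\in K_r}\Pi_r\ge p_j,$$

where strict inequality (overcovering) is allowed. As in [1], each clique also carries a *load* $W_r$, which by definition satisfies

$$\frac{W_r}{\Pi_r}\le\frac{w_j}{p_j}\qquad\text{for all } j\in K_r. \tag{2}$$

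**Theorem 1** (Bettinelli et al. [1]). *Suppose that a partial weighted clique cover, with loads as in (2), satisfies*

$$\sum_{r=1}^R W_r=c \tag{3}$$

*and*

$$\min_{r}\frac{\Pi_r}{W_r}\ \ge\ \frac{p_j}{w_j}\qquad\text{for every item $j$ that is not fully covered.} \tag{4}$$

*Then $p(S)\le\sum_{r=1}^R\Pi_r$ for every feasible set $S$.*

If a load is zero, the corresponding ratio in (4) is read as $+\infty$.

#### Proof of Theorem 1

Let $\mu=\max_r W_r/\Pi_r$, which is positive by (3), and let $T=\{j\in S: w_j/p_j<\mu\}$. By (4), an item that is not fully covered has $w_j/p_j\ge\mu$, so all items of $T$ are fully covered. Then

$$
\begin{aligned}
\mu\,p(S)-c\ &\le\ \sum_{j\in T}p_j\Bigl(\mu-\frac{w_j}{p_j}\Bigr)\\
&\le\ \sum_{j\in T}\ \sum_{r:\,j\in K_r}\Pi_r\Bigl(\mu-\frac{W_r}{\Pi_r}\Bigr)\\
&\le\ \sum_{r=1}^R\Pi_r\Bigl(\mu-\frac{W_r}{\Pi_r}\Bigr)\ =\ \mu\sum_{r=1}^R\Pi_r-c.
\end{aligned}
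\tag{5}
$$

- The first inequality holds because $w(S)\le c$, and $\mu p_j-w_j\le0$ for $j\in S\setminus T$.
- For the second, multiply $p_j\le\sum_{r:\,j\in K_r}\Pi_r$ by $\mu-w_j/p_j>0$, and apply (2) to each term.
- The third holds because each clique contains at most one item of the stable set $T$, and every term is nonnegative by the choice of $\mu$.

The final equality is (3). Adding $c$ and dividing by $\mu$ gives the result. □

### 2.2 Upper bounds relations

It is shown in [1, Proposition 4] that the LP-relaxation of (1a)-(1d), written with all cliques, is at least as tight as the weighted clique cover bound without loads. Chain (5) gives the corresponding statement for the capacitated bound.

**Proposition 2.** *Under the hypotheses of Theorem 1, if $\mathcal C$ contains $K_1,\dots,K_R$, then the value of the LP-relaxation of (1a)-(1d) is at most $\sum_{r=1}^R\Pi_r$.*

*Proof.* Let $x$ be feasible for the LP-relaxation. Keep $\mu$ as above, and now let $T=\{j\in\mathcal V: w_j/p_j<\mu\}$. The items of $T$ are again fully covered. The steps of (5), with the terms of item $j$ multiplied by $x_j\ge0$, give

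$$
\mu\sum_{j\in\mathcal V}p_jx_j-c
\ \le\ \sum_{j\in T}(\mu p_j-w_j)\,x_j
\ \le\ \sum_{r=1}^R(\mu\Pi_r-W_r)\sum_{j\in K_r\cap T}x_j
\ \le\ \mu\sum_{r=1}^R\Pi_r-c,
$$

where (1b) and (1c) take the place of the feasibility of $S$. Add $c$ and divide by $\mu$. □

## 3 Conclusion

The capacitated weighted clique cover bound of [1] follows, under its original hypotheses (2)-(4), from one choice of multiplier and three elementary inequalities. The argument also explains the bound. It is the value of the dual solution that assigns $1/\mu$ to the capacity constraint and $\Pi_r-W_r/\mu$ to the constraint of clique $K_r$.
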